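\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}

\newcommand{\class}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\ont}{\ensuremath{\mathcal{O}}}
\newcommand{\sche}{\ensuremath{\mathbf{S}}}
\newcommand{\db}[1]{\ensuremath{\mathfrak{#1}}}
\newcommand{\aut}{\ensuremath{\mathcal{A}_Q}}
\newcommand{\dec}[1]{\ensuremath{\llbracket #1 \rrbracket}}
\newcommand{\adom}[1]{\ensuremath{\mathsf{adom}(#1)}}
\newcommand{\sub}[1]{\ensuremath{\mathsf{sub}(#1)}}
\newcommand{\der}[1]{\ensuremath{\mathsf{der}(#1)}}
\newcommand{\size}[1]{\ensuremath{\lVert #1 \rVert}}
\newcommand{\forew}[2]{\ensuremath{\mathsf{FORew}(#1,#2)}}
\newcommand{\AQ}{\ensuremath{\mathsf{AQ}_0}}
\newcommand{\twoexp}{\textup{\textsc{2ExpTime}}}
\newcommand{\expo}{\textup{\textsc{ExpTime}}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
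\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{First-Order Rewritability of Frontier-Guarded\\
Ontology-Mediated Queries without Cost Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of deciding whether an ontology-mediated query, given by
(frontier-)guarded existential rules and a (union of) conjunctive queries, has a
first-order rewriting. Barcel\'o, Berger, Lutz and Pieris showed that it is
\twoexp-complete, and \expo-complete for guarded rules of bounded arity with
$0$-ary atomic queries. Their upper bounds rest on the boundedness problem for
cost automata, on Rossman's preservation theorem, and on treeification. We prove
the same theorem with none of these. A single use of Ramsey's theorem shows that
non-rewritability is witnessed by four runs of an ordinary tree automaton, and
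such runs can be found in time polynomial in the automaton. As in the original
proof, the lower bounds are derived from known hardness results.
\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{ontology-mediated query} (OMQ) pairs a database query with an ontology
that supplies knowledge missing from the data~\cite{BCLW14}. If the OMQ is
equivalent to a first-order (FO) query, then a relational database system can
evaluate it with no reasoning at all. When the ontology consists of
\emph{guarded}~\cite{CaGK13} or \emph{frontier-guarded}~\cite{BLMS11}
tuple-generating dependencies (TGDs), such a rewriting may or may not exist, and
one would like to decide which is the case.

Ordinary tree automata have been used to settle this question for Horn
description logics~\cite{BiLW13,BiHLW16} and for guarded TGDs over unary and
binary relations~\cite{BaBP18}, following earlier work on monadic
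Datalog~\cite{CGKV88}. For frontier-guarded TGDs, B\'ar\'any, Benedikt and ten
Cate~\cite{BaBC18} obtained decidability through a translation into Datalog. The
exact complexity was determined by Barcel\'o, Berger, Lutz and
Pieris~\cite{BBLP18}. Their result is Theorem~\ref{thm:main} below, and our
purpose is to give it a simpler proof.

The proof in~\cite{BBLP18} first uses Rossman's theorem~\cite{Ro08} to show that
a guarded OMQ is FO-rewritable iff the minimal tree-like databases that satisfy
it have bounded size. Minimality is a statement about \emph{all} facts of a
database, and their automaton that checks it is one exponential too large. To
reach the optimal bound, they turn to two-way alternating cost automata, and
invoke a difficult theorem on the complexity of boundedness for that
model~\cite{BeCCB15,CoF16}. Frontier-guarded TGDs are then reduced to guarded
ones by treeification. We know of no earlier proof of the optimal bounds, in this
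generality, that avoids cost automata.

Our observation is that minimality never has to be checked. A large minimal
database gives many runs of a small automaton, one for each fact, certifying that
the query fails without that fact. By Ramsey's theorem, three of these runs,
together with one run certifying that the query holds, form a pattern that can be
pumped. The pattern alone rules out an FO-rewriting, so the algorithm only has to
search for it. The proof is organized as follows:

\smallskip
$\blacktriangleright$ In Section~\ref{sec:semantic}, we characterize
non-rewritability by a pumping condition, directly for frontier-guarded TGDs and
$0$-ary atomic queries. The condition is explicit enough for Hanf locality to
take the place of Rossman's theorem.

$\blacktriangleright$ In Section~\ref{sec:automata}, we give the Ramsey argument.
It completes the characterization, and reduces the problem to emptiness tests for
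nondeterministic tree automata.

$\blacktriangleright$ In Section~\ref{sec:main}, we pass to unions of conjunctive
queries and add the lower bounds. These come from description logics, as
in~\cite{BBLP18}, and from the hardness of query evaluation.

\smallskip
The appendix proves, from first principles, two supporting lemmas of a familiar
kind: tree-like databases suffice, and an automaton can evaluate the OMQ on them.
Thus the upper bounds use only Ramsey's theorem, Hanf locality, the existence of
universal models, and the emptiness test for tree automata.

Several of the ideas have earlier sources. Minimal tree-like databases are taken
from~\cite{BBLP18}. Our pattern is a relative of the one that Weber and
Seidl~\cite{WeSe91} and Seidl~\cite{Se89} use to characterize unbounded ambiguity
of automata, called a barbell in~\cite{GaLN26}; we count indispensable leaves
where they count runs. Removing a few elements and then arguing by locality goes
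back to Ajtai and Gurevich~\cite{AjGu94}; see also~\cite{AtDK06}. The sources of
the techniques in the appendix are given there.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Databases.}
A \emph{schema} $\sche$ is a finite set of relation symbols, possibly of arity
$0$. A \emph{fact} is an atom $R(\bar a)$ with $\bar a$ a tuple of constants. An
\emph{instance} is a set of facts, and a \emph{database} is a finite instance. We
write $\adom{\db D}$ for the set of constants in $\db D$. A \emph{homomorphism}
from $\db D$ to $\db D'$ is a map $h$ on constants with
$h(\db D)\subseteq\db D'$.

\runin{Queries and dependencies.}
A \emph{conjunctive query} (CQ) is an existentially quantified conjunction of
atoms, and a \emph{union of CQs} (UCQ) is a disjunction of CQs with the same free
variables. These form the classes $\class{CQ}$ and $\class{UCQ}$. The class $\AQ$
consists of the $0$-ary atoms. A \emph{TGD}, or \emph{rule}, is the universal
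closure of an implication
$\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, whose \emph{body}
$\varphi$ and \emph{head} $\psi$ are non-empty conjunctions of atoms. We identify
conjunctions with sets. As in~\cite{BBLP18}, CQs and TGDs contain neither
constants nor equality. A TGD is \emph{guarded} if some body atom contains
$\bar x$ and $\bar y$, and \emph{frontier-guarded} if some body atom contains
$\bar x$. The finite sets of such TGDs form the classes $\class G$ and
$\class{FG}$, respectively.

\runin{Ontology-mediated queries.}
An \emph{OMQ} $Q=(\sche,\ont,q)$ consists of a data schema, a finite set of TGDs,
and a UCQ; the last two may use symbols outside $\sche$. Its size, with arities
written in unary, is $\size Q$. For an $\sche$-database $\db D$, the set
$Q(\db D)$ contains the tuples $\bar a$ over $\adom{\db D}$ with
$(\db D,\ont)\models q(\bar a)$. Here $\models$ is first-order entailment; as
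equality is absent, it is immaterial whether distinct constants must denote
distinct elements. If $q$ is Boolean, we write $\db D\models Q$ for
$(\db D,\ont)\models q$. This property is preserved under homomorphisms, since
$\ont$ and $q$ have no constants. The OMQs with $\ont\in\class C$ and
$q\in\class Q$ form the language $(\class C,\class Q)$.

\runin{First-order rewritability.}
An \emph{FO-rewriting} of $Q$ is an FO formula over $\sche$, possibly with
equality, that defines $Q(\db D)$ on every $\sche$-database $\db D$ when
variables range over $\adom{\db D}$. We study the following problem.

\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & $\forew{\class C}{\class Q}$\\
{\small INPUT}: & $Q\in(\class C,\class Q)$.\\
{\small QUESTION}: & Does $Q$ have an FO-rewriting?
\end{tabular}}
\end{center}

\runin{Two classical theorems.}
\emph{Ramsey's theorem}~\cite{Ra30} gives, for every $k$, a number $m$ such that
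each $k$-coloring of the pairs from an $m$-element set is constant on the pairs
from some five-element subset.

In a relational structure, call two elements adjacent if they occur together in a
tuple of some relation. The \emph{$d$-neighborhood} of $a$ is the substructure
induced by the elements at distance at most $d$ from $a$, with $a$ distinguished.
\emph{Hanf locality}~\cite{FaSV95} (see also~\cite[Chapter~4]{Li04}) gives, for
every FO sentence $\theta$, a radius $d$ with the following property. Two finite
structures agree on $\theta$ if there is a bijection $f$ between them such that,
for all $a$, the $d$-neighborhoods of $a$ and $f(a)$ are isomorphic.

\section{Semantic Characterization}\label{sec:semantic}

In this section, the next, and the appendix, we fix
$Q=(\sche,\ont,G)\in(\class{FG},\AQ)$. Let $w\geq1$ be the least number that
bounds the arity of each symbol of $Q$ and the total number of variables in each
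rule. Fix a set $X$ of $w$ constants, called \emph{names}.

We describe tree-like databases by conjunctive formulas with $w$ reusable
variables, as in~\cite{KoVa00}. An \emph{expression} is a finite tree generated by
\[
t\ ::=\ \top\ \mid\ \alpha\ \mid\ t\wedge t\ \mid\ \exists x\,t,
\]
where $x\in X$ and $\alpha$ is an $\sche$-fact over $X$. Each node $v$ of $t$
gets an injection $g_v$ from $X$ to constants. At the root this is the identity.
A child inherits the map of its parent, except that a node $\exists x$
\emph{creates} a fresh constant, to which its child maps $x$. The database
described by $t$ is
\[
\dec t=\{g_v(\alpha)\mid v\text{ is a leaf labeled with the fact }\alpha\},
\]
and $t\models Q$ means $\dec t\models Q$. To \emph{erase} a fact leaf is to
relabel it with $\top$; this can only shrink $\dec t$. We call $t$ \emph{minimal}
if $t\models Q$, but this fails after erasing any one fact leaf. A \emph{context}
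is an expression in which exactly one leaf is a hole $\square$. Juxtaposition
denotes substitution into the hole, and $L^n$ stands for $n$ nested copies
of~$L$.

\begin{theorem}\label{thm:semantic}
For $Q\in(\class{FG},\AQ)$, the following are equivalent:
\begin{enumerate}
\item $Q$ is not FO-rewritable.
\item There are minimal expressions with arbitrarily many fact leaves.
\item There are an expression $T$ and contexts $C,L,L^-$, where $L^-$ arises from
$L$ by erasing leaves, such that for all $n\geq0$,
\[
CL^nT\models Q\qquad\text{and}\qquad CL^nL^-L^nT\not\models Q.
\]
\end{enumerate}
\end{theorem}

\begin{example}
The running example of~\cite{BBLP18} has data schema $\{S,A,B\}$ and the rules
\[
S(x,y,z),A(z)\to R(x,z),\qquad S(x,y,z),R(x,z)\to R(x,y),
\]
\[
S(x,y,z),R(x,z),B(y)\to G.
\]
Condition~3 holds with $T=A(z)$,
$L=\exists y\,(S(x,z,y)\wedge\exists z\,(S(x,y,z)\wedge\square))$,
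$C=B(z)\wedge L$, and both facts of $L$ erased in $L^-$. The name $x$ is never
quantified, so it is adjacent to all other constants. It is a \emph{hub} in the
sense of the proof below.\hfill$\blacksquare$
\end{example}

We prove $(1)\Rightarrow(2)$ and $(3)\Rightarrow(1)$ here, and
$(2)\Rightarrow(3)$ in Section~\ref{sec:automata}. The first implication uses the
following unraveling lemma, which is proved in the appendix.

\begin{lemma}\label{lem:unravel}
If $\db D\models Q$, then there is an expression $t$ such that $t\models Q$ and
$\dec t$ has a homomorphism to $\db D$.
\end{lemma}

\begin{proof}[Proof of $(1)\Rightarrow(2)$]
Suppose that minimal expressions have at most $k$ fact leaves, and let
$\db D\models Q$. Take $t$ from Lemma~\ref{lem:unravel} and erase leaves until it
is minimal. We obtain a database with at most $k$ facts that satisfies $Q$ and
maps homomorphically to $\db D$. Up to isomorphism, finitely many
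$\sche$-databases with at most $k$ facts satisfy $Q$. Read them as Boolean CQs.
By preservation under homomorphisms, their disjunction is a rewriting of~$Q$.
\end{proof}

\begin{proof}[Proof of $(3)\Rightarrow(1)$]
Let $E$ be $L$ with all fact leaves erased. For $n\geq1$, put
\[
t_+=CL^{2n}\,(T\wedge EL^{2n}\top),\qquad
t_-=CL^{2n}\,(\top\wedge EL^{2n}T).
\]
Up to renaming, $\dec{t_+}$ contains $\dec{CL^{2n}T}$, and $\dec{t_-}$ is
contained in $\dec{CL^{2n}L^-L^{2n}T}$. Hence $t_+\models Q$ and
$t_-\not\models Q$. We view each expression as two \emph{chains} of
\emph{blocks}, with the blocks of a chain numbered $0,\ldots,2n+1$:
\[
t_+\colon\ \ CL\cdots L\,T\ \text{ and }\ EL\cdots L\top,\qquad\qquad
t_-\colon\ \ CL\cdots L\top\ \text{ and }\ EL\cdots L\,T.
\]
Let $Y$ be the set of names quantified on the path from the root of $L$ to its
hole. The \emph{hubs} are the constants denoted by the names in $X\setminus Y$ at
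the hole of $C$. Regard the constants of the root as created in $C$. Every copy
of $L$ or $E$ requantifies all of $Y$, and $E$ has no facts. So a constant other
than a hub occurs only in facts of the block that creates it and of the next
block of the same chain.

Suppose that $\theta$ is an FO-rewriting of $Q$. We first remove the hubs. Let
$\db B_\pm$ be the structure on the non-hubs of $\adom{\dec{t_\pm}}$ that has one
relation for each way of fixing some (possibly none), but not all, arguments of
an $\sche$-relation to hubs. Which hubs occur in facts, and which facts hold on
hubs alone, depends neither on $n$ nor on the sign. There is therefore one
sentence $\theta'$ such that, for all $n$, $\db B_\pm\models\theta'$ iff
$\dec{t_\pm}\models\theta$. To obtain it, split each quantifier into one case for
each occurring hub and one case for the non-hubs, and then replace each atom by
the corresponding new atom or by its truth value.

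Let $d$ be the Hanf radius of $\theta'$, and take $n=d+1$. Define a bijection $f$
from $\db B_+$ to $\db B_-$ as follows. A constant created in block $i$ of a
chain of $t_+$ is sent to its counterpart in the chain of $t_-$ that has the same
\emph{first} block if $i\leq n$, and the same \emph{last} block if $i>n$. The
$d$-neighborhood of this constant, and whether it occurs in a fact at all, is
determined by blocks $i-d,\ldots,i+d+1$ of its chain. This range excludes the
last block if $i\leq n$, and the first block if $i>n$. So $f$ is well defined and
preserves $d$-neighborhoods up to isomorphism. Hence $\db B_+$ and $\db B_-$
agree on $\theta'$, which contradicts $t_+\models Q$ and $t_-\not\models Q$.
\end{proof}

\section{Nondeterministic Tree Automata Approach}\label{sec:automata}

We now complete the proof of Theorem~\ref{thm:semantic}, in a way that also
yields the upper bounds.

\begin{theorem}\label{thm:upper}
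$\forew{\class{FG}}{\AQ}$ is in \twoexp. For predicates of bounded arity,
$\forew{\class G}{\AQ}$ is in \expo.
\end{theorem}

\noindent\textbf{Devising automata.}
We use nondeterministic bottom-up automata on expressions. A \emph{run} assigns a
state to each node in accordance with the transitions. We write $t\to p$ if some
run on $t$ has state $p$ at the root, and $p\xrightarrow{C}p'$ if some run on the
context $C$ has $p$ at the hole and $p'$ at the root. A set of states to the
right of an arrow stands for some member of that set. The automaton that we need
merely evaluates $Q$; it is constructed in the appendix.

\begin{lemma}\label{lem:automaton}
There is an automaton $\aut$ with sets of states $F_+$ and $F_-$ such that, for
every expression $t$,
\[
t\to F_+\ \text{ iff }\ t\models Q,\qquad\qquad
t\to F_-\ \text{ iff }\ t\not\models Q.
\]
It can be constructed in double exponential time in $\size Q$, and in exponential
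time if $\ont$ is guarded and the arity is bounded.
\end{lemma}

\noindent\textbf{A refined characterization.}
A \emph{pump} in $\aut$ consists of states $p,r,s$, an expression $T$, and
contexts $C,L,L^-$, where $L^-$ arises from $L$ by erasing leaves, such that
\[
T\to p\xrightarrow{L}p\xrightarrow{C}F_+
\qquad\text{and}\qquad
T\to r\xrightarrow{L}r\xrightarrow{L^-}s\xrightarrow{L}s\xrightarrow{C}F_-.
\]
By repeating the loops at $p$, $r$ and $s$, we see that a pump gives Condition~3
of Theorem~\ref{thm:semantic}. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:ramsey}
If there are minimal expressions with arbitrarily many fact leaves, then $\aut$
has a pump.
\end{lemma}

\begin{proof}
Let $m$ be given by Ramsey's theorem when the colors are the triples of states.
Take a minimal expression $t$ with at least $2^m$ fact leaves. Walk from the root
to a leaf, always moving to a child with the most fact leaves below it. Their
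number drops only at $\wedge$-nodes that have fact leaves on both sides, and then
by at most half. So the path contains $m$ such nodes $v_1,\ldots,v_m$, which we
list from the bottom up. For each $i$, pick a fact leaf $u_i$ in the subtree that
branches off the path at $v_i$.

Let $\rho$ be a run on $t$ that ends in $F_+$. By minimality, there is a run
$\rho_i$ that ends in $F_-$ on the expression obtained by erasing $u_i$. Color
each pair $i<j$ with
\[
\bigl(\rho(v_i),\ \rho_j(v_i),\ \rho_i(v_j)\bigr).
\]
There are five indices all of whose pairs have the same color $(p,r,s)$. Renumber
them $1,\ldots,5$. Cut $t$ at $v_2$ and $v_4$, so that $t=CLT$, where $T$ is
rooted at $v_2$ and $LT$ at $v_4$. Then $u_1$ lies in $T$, $u_3$ in $L$, and
$u_5$ in $C$. Let $L^-$ be $L$ with $u_3$ erased. Four runs now supply all the
arrows of a pump:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|l}
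\text{run}&\text{erased leaf}&\text{at }v_2&\text{at }v_4&\text{arrows}\\\hline
\rho  &\text{none} &p&p&T\to p\xrightarrow{L}p\xrightarrow{C}F_+\\
\rho_5&\text{in }C &r&r&T\to r\xrightarrow{L}r\\
\rho_3&\text{in }L &r&s&r\xrightarrow{L^-}s\\
\rho_1&\text{in }T &s&s&s\xrightarrow{L}s\xrightarrow{C}F_-
\end{array}
\]
This proves the lemma.
\end{proof}

We have shown $(1)\Rightarrow(2)\Rightarrow\text{pump}\Rightarrow(3)
\Rightarrow(1)$. This proves Theorem~\ref{thm:semantic}, and also that \emph{$Q$
is FO-rewritable iff $\aut$ has no pump}. The number $m$ plays no role in the
algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:automaton}, it suffices to detect a pump in time polynomial in
the size of $\aut$. Try all triples $(p,r,s)$. For a fixed triple, $T$, $C$ and
$L$ can be sought independently. The expression $T$ must carry two runs with
prescribed ends, and so must $C$. The context $L$ must carry four. The one from
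$r$ to $s$ is a run of the variant of $\aut$ that may also treat any fact leaf as
$\top$. Thus each search is an emptiness test for a product of at most four
automata; for contexts, the hole is read as an extra leaf symbol that must occur
exactly once. Emptiness is decided in polynomial time by computing the reachable
states.
\end{proof}

\section{Frontier-Guarded OMQs}\label{sec:main}

We can now derive the main theorem of~\cite{BBLP18} in full.

\begin{theorem}\label{thm:main}
The following hold:
\begin{itemize}
\item For $\class Q\in\{\class{UCQ},\class{CQ},\AQ\}$, the problem
$\forew{\class{FG}}{\class Q}$ is \twoexp-complete, and hardness holds already
for arity at most two.
\item For $\class Q\in\{\class{UCQ},\class{CQ}\}$, the same is true of
$\forew{\class G}{\class Q}$.
\item $\forew{\class G}{\AQ}$ is \twoexp-complete in general, and \expo-complete
when the arity is bounded by a constant (at least two).
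\end{itemize}
\end{theorem}

We first reduce to $0$-ary queries by marking the answer variables, a device also
used in~\cite{BiHLW16,BBLP18}. Given
$Q=(\sche,\ont,q(x_1,\ldots,x_n))\in(\class{FG},\class{UCQ})$, take fresh unary
symbols $A_1,\ldots,A_n$ and a fresh $0$-ary symbol $G$. Let
$Q'=(\sche\cup\{A_1,\ldots,A_n\},\ont',G)$, where $\ont'$ extends $\ont$ with
\[
\varphi,A_1(x_1),\ldots,A_n(x_n)\to G
\]
for each disjunct $\exists\bar y\,\varphi$ of $q$. The new heads have no
variables, so $Q'\in(\class{FG},\AQ)$. If $\ont$ is guarded and $q$ is a single
atom, then $Q'\in(\class G,\AQ)$.

\begin{lemma}\label{lem:boolean}
$Q$ is FO-rewritable iff $Q'$ is.
\end{lemma}

\begin{proof}
Let $\db D'$ be a database for $Q'$, with $\sche$-part $\db D$. Then
$\db D'\models Q'$ iff some $\bar a\in Q(\db D)$ has $A_i(a_i)\in\db D'$ for all
$i$. The ``if'' direction is clear. For ``only if'', take a universal model of
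$\db D$ and $\ont$, in which the answers to $q$ over $\adom{\db D}$ are exactly
$Q(\db D)$~\cite{FKMP05}, and whose other elements are fresh. If there is no such
$\bar a$, then its union with $\db D'$ is a model of $\ont'$ without $G$.

So a rewriting $\theta(\bar x)$ of $Q$ gives the rewriting
$\exists\bar x\,(\theta\wedge\bigwedge_iA_i(x_i))$ of $Q'$, once all variables of
$\theta$ are relativized to the constants of the $\sche$-part. Conversely, take a
rewriting $\theta'$ of $Q'$ that does not use the variables $\bar x$, and replace
each atom $A_i(y)$ by $y=x_i$. The result holds of $\bar a$ in $\db D$ iff
$\db D\cup\{A_1(a_1),\ldots,A_n(a_n)\}\models\theta'$, that is, iff
$\bar a\in Q(\db D)$.
\end{proof}

\noindent\textbf{Lower bounds.}
FO-rewritability is \twoexp-hard for $\mathcal{ELI}$ ontologies with CQs, and
\expo-hard for $\mathcal{EL}$ ontologies with queries $A(x)$;
see~\cite[Theorem~5]{BiHLW16} and~\cite{BiLW13}. After the usual polynomial
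normalization, these ontologies are sets of guarded TGDs of arity at most two.
Together with Lemma~\ref{lem:boolean}, this gives every lower bound in
Theorem~\ref{thm:main} except the \twoexp-hardness of $\forew{\class G}{\AQ}$.

For that one, we use that it is \twoexp-hard to decide
$(\db D,\ont)\models\exists\bar y\,\alpha$, given a database $\db D$, a set
$\ont\in\class G$, and an atom $\alpha(\bar y)$~\cite{CaGK13}.\footnote{Rules
in~\cite{CaGK13} may contain constants. As the arity is unbounded, one can append
the list of all constants to every atom, and then read them as variables in the
rules and the query.} Let $\db D(\bar z)$ be $\db D$ with its constants turned
into variables. Take fresh symbols $A,B,E,G,H$, and extend $\ont$ to $\ont^*$
with the guarded rules
\[
B(x)\to\exists\bar z\,\db D(\bar z),\qquad
\alpha\to H,\qquad
E(x,y),A(y)\to A(x),\qquad
A(x),B(x),H\to G.
\]
Consider the OMQ $(\{A,B,E\},\ont^*,G)$. If
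$(\db D,\ont)\not\models\exists\bar y\,\alpha$, then $H$ is never derived, so the
OMQ is false on all databases and is FO-rewritable. Otherwise, it says that an
$E$-path leads from a $B$-element to an $A$-element. This is not FO-definable,
since reachability is not~\cite{Li04}.

\runin{Upper bounds.}
All the languages in Theorem~\ref{thm:main} are contained in
$(\class{FG},\class{UCQ})$, and $Q'$ is computed from $Q$ in polynomial time. So
Lemma~\ref{lem:boolean} and Theorem~\ref{thm:upper} place all the problems in
\twoexp. The \expo\ bound is part of Theorem~\ref{thm:upper}. This completes the
proof of Theorem~\ref{thm:main}.

\section{Future Work}

Our argument relies on preservation under homomorphisms. It therefore does not
reprove the results of~\cite{BeCCB15} on boundedness for guarded logics with
negation. It would be interesting to know whether cost automata can be avoided
there as well.

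\appendix
\section*{\LARGE Appendix}

\section{Proofs for Section~\ref{sec:semantic}}

\subsection{Preliminaries: Local Derivations}

Lemmas~\ref{lem:unravel} and~\ref{lem:automaton} both follow from the fact that
$Q$ can be evaluated by inferences that involve at most $w$ constants at a time.
We show this by saturating over subqueries of rule bodies, a technique known from
Datalog rewritings of (frontier-)guarded TGDs~\cite{BaBC18,GoRS14}.

Every fact over the symbols of $Q$ is a \emph{subgoal}. If $\ont$ is guarded,
there are no others. Otherwise, we also count as a subgoal each sentence obtained
from a non-empty subset of a rule body by replacing some variables with constants
and existentially quantifying the rest. Let $\sub A$ be the set of subgoals whose
constants all lie in $A$, and let $N=|\sub X|$. With $k$ the maximum arity,
$\sub X$ contains at most $\size Q\,w^k$ facts, and at most
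$\size Q\,2^{\size Q}(w+1)^w$ other subgoals. So $N$ is at most exponential in
$\size Q$, and it is polynomial if $\ont$ is guarded and $k$ is bounded.

For a set $B$ of $w$ constants, let $\vdash$ be the least relation between
subsets and elements of $\sub B$ such that:
\begin{itemize}
\item[(R1)] If $\Gamma\models\alpha$, then $\Gamma\vdash\alpha$.
\item[(R2)] If $\Gamma\vdash\beta$ for all $\beta\in\Delta$, and
$\Delta\vdash\alpha$, then $\Gamma\vdash\alpha$.
\item[(R3)] Let $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ be
in $\ont$. Let $\bar a,\bar c$ be tuples over $B$, where the entries of $\bar c$
are distinct and do not occur in $\bar a$, $\Gamma$ or $\alpha$. If
$\Gamma\models\exists\bar y\,\varphi(\bar a,\bar y)$ and
$\Gamma\cup\psi(\bar a,\bar c)\vdash\alpha$, then $\Gamma\vdash\alpha$.
\end{itemize}
The definition is invariant under renaming constants. So $\Gamma\vdash\alpha$ has
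a meaning, independent of $B$, whenever $\Gamma$ and $\alpha$ together mention at
most $w$ constants. We use the notation only in that case. The relation is
\emph{sound}: $\Gamma\vdash\alpha$ implies $(\Gamma,\ont)\models\alpha$, because
(R2) is the cut rule and (R3) is $\exists$-elimination.

Over $X$, the relation $\vdash$ can be computed in time
$2^{\mathrm{poly}(N+\size Q)}$ by applying (R1)--(R3) until nothing changes.
Indeed, there are $2^NN$ pairs $(\Gamma,\alpha)$, $2^N$ sets $\Delta$, and at
most $w^w$ choices of $\bar a,\bar c$ per rule. Each test of $\models$ asks for a
match of a CQ with at most $w$ variables in the atoms of $\Gamma$, which have at
most $w(N+1)$ terms once their variables are renamed apart.

A set $J$ of subgoals is \emph{closed on} a set $A$ of constants if $\alpha\in J$
whenever $\alpha\in\sub A$ and $\Gamma\vdash\alpha$ for some
$\Gamma\subseteq J\cap\sub A$. A \emph{tree decomposition} of $\db D$ assigns to
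each node $v$ of a tree a finite set $A_v$ of constants, its \emph{bag}, so that
each fact of $\db D$ lies in some $\sub{A_v}$, and the nodes whose bags contain
any given constant are connected. Bags may have any finite size, and may contain
constants outside $\adom{\db D}$.

\begin{lemma}\label{lem:local}
Let $J\supseteq\db D$ be a set of subgoals that is closed on every bag of a finite
tree decomposition of $\db D$. If $\db D\models Q$, then $G\in J$.
\end{lemma}

\begin{proof}
Discard the members of $J$ that lie in no $\sub{A_v}$. We extend $J$ and the
decomposition until the facts in $J$ satisfy $\ont$.

An \emph{extension step} is given by a node $v$, a rule
$\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, a set
$Y\subseteq A_v$ with $|Y|+|\bar z|\leq w$, and a tuple $\bar a$ over $Y$, such
that $\Gamma=J\cap\sub Y$ entails $\exists\bar y\,\varphi(\bar a,\bar y)$. The
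step takes distinct fresh constants $\bar c$, and attaches to $v$ a new leaf with
bag $Y\cup\bar c$. It adds to $J$ every $\alpha\in\sub{Y\cup\bar c}$ with
$\Gamma\cup\psi(\bar a,\bar c)\vdash\alpha$. If such an $\alpha$ does not mention
$\bar c$, then $\Gamma\vdash\alpha$ by (R3), so $\alpha$ was in $J$ already.
Hence $J$ is unchanged on the old bags. By (R1) and (R2), it contains
$\psi(\bar a,\bar c)$ and is closed on the new bag.

Each node admits finitely many steps. Perform each of them once, at all nodes,
old and new. From now on, $J$ denotes the limit, and $\db M\supseteq\db D$ is the
set of facts in $J$. No step adds $G$, since $G\in\sub\emptyset$. It thus
suffices to show $\db M\models\ont$, for then $\db D\models Q$ gives $G\in\db M$.

\begin{claim}
If $\alpha\in\sub{A_v}$ and $\db M\models\alpha$, then $\alpha\in J$.
\end{claim}

This is trivial for facts. Otherwise, let $h$ be a match of $\alpha$ in $\db M$,
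and let $U\ni v$ be a finite connected set of nodes such that each fact in the
image of $h$ lies in a bag of $U$. We use induction on $|U|$. In $\alpha$, replace
each variable $y$ with $h(y)\in A_v$ by $h(y)$. The atoms that now have no
variables are facts in $J\cap\sub{A_v}$. For each remaining variable $y$, the
nodes of $U$ whose bags contain $h(y)$ lie in a single component of
$U\setminus\{v\}$. So the other atoms fall into groups that share no variables,
according to the component in which their image lies.

Consider the group for the component that contains the neighbor $u$ of $v$. It
forms a subgoal $\alpha_u$, which $h$ matches within that component. Each
constant of $\alpha_u$ lies both in $A_v$ and in a bag of the component, and
hence in $A_u$. By induction, $\alpha_u\in J$. The facts above and the subgoals
$\alpha_u$ lie in $\sub{A_v}$ and jointly entail $\alpha$. Together with $\alpha$
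they mention at most $w$ constants, since these replace variables of a single
rule body. By (R1) and closure on $A_v$, we get $\alpha\in J$. This proves the
claim.

Now let $h$ match the body of a rule
$\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ in $\db M$, and let
$\bar a=h(\bar x)$. Choose a body atom that contains $\bar x$, and also $\bar y$
if $\ont$ is guarded. The set $Y$ of constants in its image is contained in some
bag, and $|Y|+|\bar z|\leq w$. If $\ont$ is guarded, then
$h(\varphi)\subseteq J\cap\sub Y$. If not, then
$\exists\bar y\,\varphi(\bar a,\bar y)\in J\cap\sub Y$ by the claim. In both
cases, an extension step has put some $\psi(\bar a,\bar c)$ into $\db M$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:unravel}}

We read expressions as first-order formulas, so that $\dec t$ is the
Skolemization of $t$. Fix a finite set $A\supseteq\adom{\db D}$ with at least $w$
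constants, and regard it as the universe of $\db D$. Let $J$ consist of the
$\alpha\in\sub A$ with the following property: for every injection
$g\colon X\to A$ whose image contains the constants of $\alpha$, some expression
$t$ is true in $\db D$ under $g$ and satisfies $(t,\ont)\models g^{-1}(\alpha)$.
Expressions with a single leaf show that $\db D\subseteq J$.

To see that $J$ is closed on $A$, let $\Gamma\subseteq J$ and
$\Gamma\vdash\alpha\in\sub A$, and let $g$ be as above. Let $Z$ be the set of
names in $g^{-1}(\alpha)$. Since $\Gamma$ and $\alpha$ mention at most $w$
constants, there is an injection $g'\colon X\to A$ that agrees with $g$ on $Z$
and whose image contains all of them. For each $\beta\in\Gamma$, take an
expression $t_\beta$ for $\beta$ and $g'$. Let $\bar x$ list $X\setminus Z$, and
put
\[
t=\exists\bar x\,\bigwedge_{\beta\in\Gamma}t_\beta.
\]
Then $t$ is true in $\db D$ under $g$. By soundness, the conjunction and $\ont$
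entail $g^{-1}(\alpha)$. This subgoal does not mention $\bar x$, so
$(t,\ont)\models g^{-1}(\alpha)$. Hence $\alpha\in J$.

Lemma~\ref{lem:local}, applied to the decomposition with the single bag $A$,
gives $G\in J$. So some expression $t$ with $(t,\ont)\models G$ is true in
$\db D$ under some $g$. In other words, $\dec t\models Q$, and $\dec t$ maps
homomorphically to $\db D$.\hfill$\square$

\section{Proofs for Section~\ref{sec:automata}}

\subsection{Proof of Lemma~\ref{lem:automaton}}

For an expression $t$, the bags $A_v=g_v(X)$ form a tree decomposition of
$\dec t$. The automaton guesses the subgoals derived in each bag, in the order of
their derivation. This is in the spirit of the translation of two-way into
one-way automata~\cite{Va98}, and of the transfer sequences of~\cite{BiHLW16}.

\medskip\noindent\underline{\smash{\textit{The states.}}}
A state is a pair $(\ell,P)$. Here $\ell$ lists, without repetition, a subset of
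$\sub X$ that is closed on $X$, and $P$ is a set of entries of $\ell$. An entry
$\alpha$ of a list is \emph{derived} in it if $\Gamma\vdash\alpha$ for some set
$\Gamma$ of earlier entries. Let $\der\ell$ be the set of derived entries. A
state in which $P$ contains all entries of $\ell$ belongs to $F_+$ if $G$ is in
$\ell$, and to $F_-$ if it is not.

\medskip\noindent\underline{\smash{\textit{The transitions.}}}
These are
\begin{align*}
\top&\ \to\ (\ell,\der\ell),\\
\alpha&\ \to\ (\ell,\der\ell\cup\{\alpha\})\qquad\text{if $\alpha$ is in $\ell$},\\
(\ell,P_1)\wedge(\ell,P_2)&\ \to\ (\ell,P_1\cup P_2),\\
\exists x\,(\ell',P')&\ \to\
   \bigl(\ell,\der\ell\cup(P'\cap\sub{X\setminus\{x\}})\bigr).
\end{align*}
The last one requires that $\ell$ and $\ell'$ coincide after the entries that
mention $x$ are deleted, and that every entry of $\ell'$ that mentions $x$ is in
$P'$. There are at most $(N+1)^N2^N$ states, so $\aut$ can be built in time
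$2^{\mathrm{poly}(N+\size Q)}$. By the bounds on $N$, this is the time stated in
the lemma.

\medskip\noindent\underline{\smash{\textit{Correctness.}}}
Consider lists $\ell_v$ as above, one for each node of $t$. Put
$\lambda_v=g_v(\ell_v)$, and let $J$ be the set of all entries of the
$\lambda_v$. Call a subgoal \emph{justified at} $v$ if it is derived in
$\lambda_v$, or if it is the fact that the leaf $v$ contributes to $\dec t$. The
lists come from a run that ends in $F_+\cup F_-$ iff:
\begin{itemize}
\item[(a)] for adjacent nodes $u,v$, the lists $\lambda_u$ and $\lambda_v$ have
the same restriction to $\sub{A_u\cap A_v}$;
\item[(b)] for each fact leaf $v$, its fact is in $\lambda_v$; and
\item[(c)] each member of $J$ is justified at some node.
\end{itemize}
Indeed, the transitions check (a) and (b) directly. The set $P$ at $v$ collects
the entries whose $g_v$-image is justified at or below $v$. Each entry is
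required to be in $P$ at the topmost node whose bag contains its constants, which
is (c).

\emph{Every expression has such a run.} Start with a list of $\dec t$. As long as
the listed set is not closed on some bag, append a missing subgoal that witnesses
this. The restrictions of the final list to the sets $\sub{A_v}$ are closed and
satisfy (a)--(c).

\emph{Every such run ends in $F_+$ iff $t\models Q$.} By (a) and connectedness,
$J\cap\sub{A_v}$ is the set of entries of $\lambda_v$. So the run ends in $F_+$
iff $G\in J$. Moreover, $J$ is closed on every bag, and it contains $\dec t$ by
(b). If $t\models Q$, then $G\in J$ by Lemma~\ref{lem:local}.

For the converse, merge the lists into one linear order on $J$, from the root
downwards. This is possible because each list meets the union of those merged
before it only in entries of its parent's list, and two linear orders that agree
on their common elements have a common linear extension. By (c), soundness, and
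induction along this order, $(\dec t,\ont)$ entails every member of $J$. So
$G\in J$ implies $t\models Q$.

The two statements in italics give both equivalences of the
lemma.\hfill$\square$

\end{document}
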